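# Learning Causal Networks from Episodic Data without Ignorability

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Data often arrives in episodes, each drawn from an unknown subpopulation of an unknown context with its own causal network. The existing guarantees for this setting assume that selection is ignorable. We remove this assumption by proving a d-separation criterion for episodes. Once the subpopulations of an episode's context have been seen, two variables are d-separated in its network exactly when they are conditionally independent in *some* mixture of episodes that gives this episode positive weight.

The criterion holds almost surely after an arbitrarily small random perturbation of nonparametric causal mechanisms. It allows hidden confounders, mechanisms shared between contexts, and selection rules of any form. The rules may even be tuned to the mechanisms, provided they carry finitely many bits about them. We show that the criterion holds with a polynomial margin and that a linear program decides it. For causally sufficient networks of bounded in-degree, this gives an online algorithm that learns the Markov equivalence class behind every episode in polynomial time and samples. Neither the coverage of the subpopulations nor the information bound can be dropped.

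**KEYWORDS:** Causal Discovery, Selection Bias, Faithfulness, Smoothed Analysis

## 1 INTRODUCTION

Causal discovery reads structure from the independences of a population. When data is collected in batches, we may never see that population. Each batch shows a selected part of it, and the next batch may come from a different population altogether.

Consider a town where temperature $X_1$ and traffic volume $X_2$ are independent and uniform on $[0,1]$. Some episodes are recorded on smog alert days, when $X_1+X_2>1$, and the others on quiet days. Every episode shows a dependence. So does the pooled data, unless both kinds of day receive exactly equal weight. Now add unlabelled episodes from a second town, where temperature does affect traffic. We would like to say which episodes come from a network with an edge.

Mian, Mameche and Vreeken [16] introduced this episodic setting and proved consistency under *ignorable* selection. They name non-ignorable selection, as in our example, as a direction for future work.

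The example suggests looking for weights under which the independence reappears. This faces three obstacles. With many episodes to combine, some weights might cancel a real dependence. Even if none cancels it exactly, the best might leave only an exponentially small trace. And the search over weights is not convex. We overcome all three, without a functional model for the causal mechanisms or for the selection.

**Contributions.** For randomly perturbed mechanisms, we

- characterize d-separation in each hidden context through mixtures of episodes (Thm. 3.4),
- prove that no mixture reduces a real dependence below an inverse polynomial in the number of subpopulations and in the information that selection has about the mechanisms (Thm. 3.5),
- show that our two conditions on selection are needed (Thm. 3.6), and
- give the online algorithm PANGAEA, with polynomial time and sample guarantees (Thm. 4.1).

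We present the model and results first. All proofs are in the appendix.

## 2 PRELIMINARIES

We begin with the setting and the facts about causal graphs that we use.

### 2.1 Notation and Problem Setting

We consider variables $X_1,\dots,X_d$ in $[0,1]$, of which those indexed by $O$ are observed. A *mechanism* $\mu$ has a target $v$, a parent set $pa(\mu)$, and a conditional density $\theta_\mu(x_v\mid x_{pa(\mu)})$. A *context* picks one mechanism for each variable, so that the parent sets form a directed acyclic graph (DAG). Its *population* is the product of these densities. Contexts can share mechanisms in any pattern, which covers interventions as well as structural changes.

There are $N$ subpopulations, or *strata*. Stratum $e$ belongs to one context, with DAG $G_e$ and population $p_e$, and has a measurable *selection function* $g_e:[0,1]^d\to[0,1]$. Its unnormalized density, mass and density are

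$$q_e=p_e\,g_e,\qquad \lambda_e=\int q_e,\qquad Q_e=q_e/\lambda_e .$$

The model of [16] is the case where all $X_v$ are observed and the selection functions of a context are $P(S=s\mid X=x)$, for the values $s$ of a hidden categorical variable $S$.

Episode $E_i$ is an i.i.d. sample of $X_O$ from one stratum $e(i)$. An adversary who knows the model and the past may choose $e(i)$. We observe neither strata nor contexts.

**Problem Statement (Informal).** *For every episode, discover the causal network of its context up to Markov equivalence.*

### 2.2 Causal Discovery

A *query* $(a,b\mid C)$ consists of distinct $a,b\in O$ and a set $C\subseteq O\setminus\{a,b\}$. We write $W=\{a,b\}\cup C$. If $C$ d-separates $a$ and $b$, then $X_a\perp\!\!\!\perp X_b\mid X_C$ in the population [21]. The d-separated queries define the Markov equivalence class over $O$. Without hidden variables, the skeleton and the unshielded colliders determine this class [23].

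We measure the size of a d-connection as follows. A *witness* for a query is a subgraph $H$ of the DAG such that

1. $H$ contains a path from $a$ to $b$ on which no edge has its tail in $C$, and
2. every node of $H$ without a child in $H$ lies in $W$.

Every d-connected query has a witness: take an active path and add a directed path from each of its colliders to $C$. An edge between $a$ and $b$ is a witness with two nodes. A collider $a\to v\leftarrow b$ with $v\in C$ is a witness with three.

### 2.3 Ignorability and Independent Mechanisms

Ignorability, as stated in [16, Assumption 3.4], asks that $X_v\perp\!\!\!\perp S\mid Z$ for all $v$ and all sets $Z$ of other variables. Taking $Z=\{X_1,\dots,X_{v-1}\}$ and applying the chain rule gives $X\perp\!\!\!\perp S$, so every stratum equals its population. The weaker reading discussed there, that the pooled episodes become unbiased, restricts how often each stratum arrives.

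The same paper postulates that population and selection mechanism share only a constant amount of algorithmic information [16, Postulate 3.3], following Janzing and Schölkopf [10]. This permits strong bias. We show that its Shannon counterpart can replace ignorability.

## 3 THEORY

We now state our model and show what episodes reveal about it.

### 3.1 Causal Model

Even unbiased data requires some form of faithfulness. We derive it from a small perturbation, as in smoothed analysis [20]. The graphs, the sharing pattern and the assignment of strata to contexts are fixed and arbitrary. Write $\chi(\alpha)=\exp(2\pi\sqrt{-1}\,\alpha)$, and let $|t|$ be the $\ell_1$ norm.

**Assumption 3.1 (Perturbed mechanisms).** Each mechanism $\mu$, with target $v$, has the form

$$\theta_\mu=\theta^0_\mu+\rho\sum_t |t|^{-\beta}\,\mathrm{Re}\big(\xi_{\mu,t}\,\chi(t\cdot x)\big).$$

Here $\theta^0_\mu$ is a fixed conditional density, and $t$ ranges over the integer vectors supported on $\{v\}\cup pa(\mu)$ with $t_v<0$. We have $\rho>0$ and $\beta>|pa(\mu)|+2$. The real and imaginary parts of all $\xi_{\mu,t}$ are independent and uniform on $[-1,1]$. For every value of $\xi$, the function $\theta_\mu$ is nonnegative and Lipschitz.

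The added series integrates to zero in $x_v$, and both its size and its Lipschitz constant are $O(\rho)$. Hence any positive Lipschitz $\theta^0_\mu$ is admissible for all small $\rho$.

**Assumption 3.2 (Selection of bounded information).** The selection functions $g=(g_1,\dots,g_N)$ form a random element of $L^1([0,1]^d)^N$ whose mutual information with $\xi$ is at most $I<\infty$ bits. The masses $\lambda_e$ are bounded below by a positive constant.

Every fixed choice of $g$ has $I=0$. It may be discontinuous, depend on all variables including hidden ones, and be tailored to the graphs and to $\theta^0$. An adversary who sees the perturbed mechanisms and then writes down $g$ in $L$ bits has $I\le L$. Thresholds at population quantiles, stored to finite precision, are an example.

We summarize the size of an instance by an integer $\Gamma\ge3$. It bounds $d$, $N$, $1/\rho$, all $1/\lambda_e$, and, for every $\xi$, the values and max-norm Lipschitz constants of all $\theta_\mu$. We are free to enlarge $\Gamma$.

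**Definition 3.3 (Coverage).** A set of strata containing $e$ *covers* $e$ if $p_e=\sum_f w_fQ_f$ for some weights $w\ge0$ on that set with $w_e\ge1/\Gamma$.

In the model of [16], this holds with $w_f=\lambda_f$ as soon as each value of $S$ has appeared once in the context of $e$. How often the values appear is irrelevant.

### 3.2 Identifiability

**Theorem 3.4 (d-separation from episodes).** *Under Assumptions 3.1 and 3.2, the following holds almost surely for every set $\mathcal E$ of strata, every $e\in\mathcal E$ and every query. If*

$$X_a\perp\!\!\!\perp X_b\mid X_C\quad\text{under some mixture }\sum_{f\in\mathcal E}w_fQ_f\text{ with }w_e>0,$$

*then $C$ d-separates $a$ and $b$ in $G_e$. If $\mathcal E$ covers $e$, the converse holds too. The unlabelled episode distributions thus determine the Markov equivalence class over $O$ for every covered stratum.*

The mixture may combine strata from different contexts. The theorem says that this never produces a false independence, so we need not group the episodes before testing.

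### 3.3 A Polynomial Margin

Learning from samples requires a quantitative version. Divide each coordinate into $J$ equal bins. For a function $q$ and an index set $U$, let $q^U$ be its marginal on $U$, averaged over each grid cell. We allow $J=\infty$, which means no averaging. For a given query, define the bilinear map

$$D(q,q')=q^{abC}\,q'^{\,C}-q^{aC}\,q'^{\,bC}.$$

For $J=\infty$, a density $Q$ satisfies the independence exactly when $D(Q,Q)=0$ almost everywhere. For a mixture, this reads $\sum_{f,f'}w_fw_{f'}D(Q_f,Q_{f'})=0$. We replace the matrix $ww^\top$ by an arbitrary nonnegative matrix and define the *margin*

$$\Delta_e(a,b\mid C)=\min\Big\{\Big\|\sum_{f,f'}T_{ff'}D(Q_f,Q_{f'})\Big\|_1 \;:\; T_{ff'}\ge0,\ \sum_{f,f'}T_{ff'}=1,\ T_{ee}\ge\Gamma^{-2}\Big\}.\tag{1}$$

For finite $J$ this is a linear program. It offers more ways to cancel a dependence than mixtures do. Our central result is that none of them comes close.

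**Theorem 3.5 (Polynomial margin).** *For all $k,\ell,\beta$ there are integers $c$ and $\Gamma_0$ with the following property. Let Assumptions 3.1 and 3.2 hold, let $\Gamma\ge\Gamma_0$, and fix $\Gamma^c\le J\le\infty$. With probability at least $1-(I+1)/\Gamma$,*

$$\Delta_e(a,b\mid C)>\Gamma^{-c}$$

*for every stratum $e$ and every query with $|C|\le k$ that has a witness of at most $\ell$ nodes in $G_e$. If $I=0$, the probability is at least $1-2^{-\Gamma}$.*

The difficulty is that we must exclude exponentially many matrices $T$. General anti-concentration bounds for polynomials [5] give an exponentially small failure probability only at an exponentially small margin.

Instead, we follow many frequencies through the witness at once. At each frequency, we isolate the joint effect of perturbing all mechanisms of the witness. Up to small errors, this effect appears only in the first term of $D$, where all strata contribute with the same sign. A cancellation therefore requires a separate coincidence at every frequency.

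### 3.4 Necessity of the Conditions

**Theorem 3.6 (Lower bounds).** *Let $d=N=2$, with one context, uniform $\theta^0$ and a sufficiently small fixed $\rho$. Consider distinguishing the empty graph from $X_1\to X_2$ under Assumption 3.1. In each case below there are selection rules for the two graphs, with $g_1+g_2=1$ and masses at least $1/12$, that have the stated property.*

1. *$I=0$, a stratum of mass at most $1/4$ is never seen, and the data has the same law under both graphs.*
2. *Both strata are seen, the information is unrestricted, and the data has the same law under both graphs.*
3. *Both strata are seen, the information is at most a given large $I$, and being correct with probability $2/3$ under both graphs takes $\Omega(I)$ samples.*

Thus coverage and finite information are both needed, and the sample size must grow at least linearly in $I$.

## 4 ALGORITHM

We now turn the margin into a learner, PANGAEA.

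### 4.1 Overview

PANGAEA reduces each episode to low-dimensional histograms and discards its samples. It solves (1) with episodes in place of strata and histograms in place of densities. We write $\hat\Delta_i$ for the value obtained under the constraint $T_{ii}\ge\Gamma^{-2}$.

> **Algorithm 1: PANGAEA**
>
> **input:** a stream of episodes, parameters $k,\Gamma$, and the exponent $c$ of Thm. 3.5
>
> 1. Set $J=\Gamma^{c+2k+10}$.
> 2. When an episode arrives, store its histograms on all sets of at most $k+2$ observed variables. Run steps 3–5 for every episode $E_i$ seen so far.
> 3. *Accept* each query with $|C|\le k$ and $\hat\Delta_i(a,b\mid C)<\Gamma^{-c}/2$.
> 4. In $\hat G_i$, join $a$ and $b$ if no query $(a,b\mid C)$ is accepted.
> 5. Orient an unshielded triple as $a\to v\leftarrow b$ if no accepted query $(a,b\mid C)$ has $v\in C$.

A new episode only enlarges the feasible sets, so an accepted independence is never retracted.

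### 4.2 Consistency

**Theorem 4.1 (Polynomial learning).** *Let Assumptions 3.1 and 3.2 hold, and take $c$ and $\Gamma\ge\Gamma_0$ from Thm. 3.5 for some $k$ and $\ell\ge3$. Let each $E_i$ contain at least $J^{2k+7}\ln(2i)$ samples. With probability at least $1-(I+2)/\Gamma$, the following hold for all episodes $E_i$ at all times.*

1. *No query with a witness of at most $\ell$ nodes in $G_{e(i)}$ is accepted.*
2. *Once the strata seen so far cover $e(i)$, every query with $|C|\le k$ that is d-separated in $G_{e(i)}$ is accepted.*
3. *Suppose all variables are observed and in-degrees are at most $k$. Then $\hat G_i$ always contains the skeleton of $G_{e(i)}$. Once $e(i)$ is covered, $\hat G_i$ has exactly the skeleton and unshielded colliders of $G_{e(i)}$.*

*For fixed $k,\ell,\beta$, each update takes time polynomial in $\Gamma$ and the amount of data received.*

For failure probability $\eta$, we enlarge $\Gamma$ to at least $(I+2)/\eta$. With $\ell=3$ and fixed $k,\beta$, time and sample size are then polynomial in $d$, $N$, $I$, $1/\rho$, $1/\eta$, the inverse masses and the regularity bounds. The guarantee covers an infinite stream.

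### 4.3 Hidden Variables

With hidden confounders, we replace steps 4 and 5 by FCI, which recovers the equivalence class from a d-separation oracle [21, 24]. For $k=\ell=d$, parts 1 and 2 make step 3 such an oracle for each covered episode. The output describes the population, with no edges induced by selection. The exponent then depends on $d$.

## 5 RELATED WORK

Our setting is that of Mian et al. [16]. We reach their target, the equivalence class of each context's network, without ignorability, and add finite-sample and runtime bounds.

**Selection Bias.** Bareinboim et al. [1] characterize which conditionals can be recovered from a selected distribution when the graph is known. FCI is sound under selection but retains the dependences that selection creates [24]. Qiu et al. [19] identify additive noise models under deterministic truncation, and Borboudakis and Tsamardinos [4] learn from discrete case-control data.

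Two works are closest to ours, and the idea of determining unknown weights through an independence appears in both. Evans and Didelez [9] generically recover one discrete population from its strata, given a known constraint. Kanamori et al. [12] recover mixture components as the affine combinations that satisfy a marginal independence. They assume a no-cancellation condition and support it by a dimension count for finite tables. We prove a no-cancellation property for nonnegative mixtures and *conditional* independences in unknown graphs. It allows shared mechanisms and arbitrary selection rules, and comes with a polynomial margin and an efficient test.

**Different Contexts.** Joint causal inference [17] uses observed context variables. Dai et al. [7] combine interventions with selection, and Nanavati et al. [18] detect selection from mechanism shifts in a common DAG. These works do not reassemble populations from unlabelled strata.

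**Faithfulness and Techniques.** Faithfulness of a single network is typical [3, 15], although near-violations can be common [22]. Lemeire and Janzing [14] relate it to algorithmic independence. Linearizing $ww^\top$ is familiar from tensor decomposition [8, 11]. We also use the decoupling method of [6], and pass from independent to information-bounded choices as in [2].

## 6 DISCUSSION AND CONCLUSION

Under our assumptions, biased and unlabelled episodes that cover their populations reveal the same d-separations as unbiased, labelled data. Selection does not have to be weak or simple. It only has to carry limited information about the causal mechanisms.

The result has three limits. First, we identify equivalence classes and do not separate contexts within one class. The distributions alone do not always allow this, since selecting on a root variable gives the same episodes as changing its mechanism. Second, the guarantees concern perturbed mechanisms, not exactly linear or additive ones. Third, our proof gives $c=O(\beta\ell(k+\ell))$, which is too large for practical use, and we report no experiments. The best exponent remains open.

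## REFERENCES

[1] E. Bareinboim, J. Tian, J. Pearl. 2014. Recovering from selection bias in causal and statistical inference. *AAAI*.

[2] R. Bassily, S. Moran, I. Nachum, J. Shafer, A. Yehudayoff. 2018. Learners that use little information. *ALT*.

[3] P. Boeken, P. Forré, J. M. Mooij. 2024. Are Bayesian networks typically faithful? arXiv:2410.16004.

[4] G. Borboudakis, I. Tsamardinos. 2015. Bayesian network learning with discrete case-control data. *UAI*.

[5] A. Carbery, J. Wright. 2001. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8.

[6] K. Costello, T. Tao, V. Vu. 2006. Random symmetric matrices are almost surely nonsingular. *Duke Math. J.* 135.

[7] H. Dai et al. 2025. When selection meets intervention: Additional complexities in causal discovery. arXiv:2503.07302.

[8] L. De Lathauwer. 2006. A link between the canonical decomposition in multilinear algebra and simultaneous matrix diagonalization. *SIAM J. Matrix Anal. Appl.* 28.

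[9] R. J. Evans, V. Didelez. 2015. Recovering from selection bias using marginal structure in discrete models. *UAI Workshop on Advances in Causal Inference*.

[10] D. Janzing, B. Schölkopf. 2010. Causal inference using the algorithmic Markov condition. *IEEE Trans. Inf. Theory* 56.

[11] N. Johnston, B. Lovitz, A. Vijayaraghavan. 2023. Computing linear sections of varieties: Quantum entanglement, tensor decompositions and beyond. *FOCS*.

[12] T. Kanamori, Y. Hirose, S. Yamamoto. 2026. Identifiability and estimation for unlabeled finite mixtures under marginal independence. arXiv:2606.07914.

[13] A. N. Kolmogorov, V. M. Tikhomirov. 1959. ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk* 14.

[14] J. Lemeire, D. Janzing. 2013. Replacing causal faithfulness with algorithmic independence of conditionals. *Minds and Machines* 23.

[15] C. Meek. 1995. Strong completeness and faithfulness in Bayesian networks. *UAI*.

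[16] O. Mian, S. Mameche, J. Vreeken. 2024. Learning causal networks from episodic data. *KDD*.

[17] J. M. Mooij, S. Magliacane, T. Claassen. 2020. Joint causal inference from multiple contexts. *JMLR* 21.

[18] P. Nanavati, J. Vreeken, D. Kaltenpoth. 2026. Identifying structural biases from causal mechanism shifts. arXiv:2606.18834.

[19] Y. Qiu, F. Montagna, S. Huang, F. Locatello. 2026. Causal discovery under hard selection bias: A new robust score-matching approach. arXiv:2610.18075.

[20] D. Spielman, S.-H. Teng. 2004. Smoothed analysis of algorithms. *J. ACM* 51.

[21] P. Spirtes, C. Glymour, R. Scheines. 2000. *Causation, Prediction, and Search*. MIT Press.

[22] C. Uhler, G. Raskutti, P. Bühlmann, B. Yu. 2013. Geometry of the faithfulness assumption in causal inference. *Ann. Statist.* 41.

[23] T. Verma, J. Pearl. 1990. Equivalence and synthesis of causal models. *UAI*.

[24] J. Zhang. 2008. On the completeness of orientation rules for causal discovery in the presence of latent confounders and selection bias. *Artif. Intell.* 172.

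## A THEORY

We first bound marginals, then treat a single matrix $T$, and finally derive the theorems.

**Lemma A.1 (Marginals).** *Let $h$ be a product of conditional densities along a DAG, each at most $\Gamma$, times a function with values in $[0,1]$. Then $0\le h^U\le\Gamma^{|U|}$. This remains true if factors are deleted.*

*Proof.* Bound the extra function by one and the factors with target in $U$ by $\Gamma$. Integrate the other variables in reverse topological order. Binning preserves the bound. Deleting a factor amounts to replacing it by the uniform density. □

**Lemma A.2 (A single matrix).** *For all $k,\ell,\beta$ there is an integer $c_0\ge5$ with the following property. Let Assumption 3.1 hold and let $J\ge\Gamma^{c_0}$. Fix any selection functions, a stratum $e$, and a query with $|C|\le k$ that has a witness of at most $\ell$ nodes in $G_e$. Fix a nonnegative matrix $T$ with $\sum T_{ff'}\le1$ and $T_{ee}\ge\Gamma^{-5}$, and put $\Phi=\sum T_{ff'}D(q_f,q_{f'})$. Then*

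$$P_\xi\big(\lambda_e\ge1/\Gamma\ \text{ and }\ \|\Phi\|_1\le\Gamma^{-c_0}\big)\le2\cdot2^{-\Gamma^3/2^\ell}.$$

*Proof.* Let $H$ be the witness and $V$ its node set. The claim weakens as $c_0$ and $\ell$ grow, so we may assume $|V|=\ell$. Put $U=V\cup C$, so that $|U|\le k+\ell$. Define in turn

$$m=\Gamma^3,\qquad K=2m(4m)^\ell,\qquad \Lambda=\Gamma^{2(k+\ell)},\qquad \gamma=\Gamma^{-\ell-7},\qquad \zeta=\frac{\gamma}{6K(12\ell)^\ell},$$

$$F=\Big\lceil2m^2+\frac{2K\Lambda^2}{\zeta^2}\Big\rceil,\qquad \varepsilon=\min\Big\{\frac{\zeta}{6\ell m\Lambda},\frac{1}{\Gamma(\ell F)^\beta}\Big\},\qquad \delta=\frac\gamma4\Big(\frac{\varepsilon}{16\ell}\Big)^\ell .$$

These numbers and their inverses are bounded by powers of $\Gamma$ whose exponents depend only on $k,\ell,\beta$. Choose $c_0$ so that $\Gamma^{-c_0}\le\delta$ and $\Gamma^{c_0}\ge2\pi\ell^2F\Lambda/\zeta$. We bound the probability of

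$$\mathcal A=\{\xi:\ \lambda_e\ge1/\Gamma,\ \|\Phi\|_1\le\delta\}.$$

**Step 1: Frequencies along the witness.** Let $\mathbf 1_u$ be the $u$th unit vector. For $v\in V$, let $n_v$ be the number of children of $v$ in $H$, plus one if $v\in W$. The second witness property gives $n_v\ge1$. Set

$$t_v=\sum_{u\to v\text{ in }H}\mathbf 1_u-n_v\mathbf 1_v,\qquad t_0=\sum_{u\in V\cap W}\mathbf 1_u .$$

Then $|t_v|\le\ell$ and $t_0+\sum_{v\in V}t_v=0$. The vectors $t_v$, $v\in V$, are triangular in a topological order and hence linearly independent.

Draw $\omega_1,\dots,\omega_m$ uniformly from $\{1,\dots,F\}$, independently of each other and of $\xi$. Let $\mu_v$ be the mechanism for $v$ in the context of $e$. The frequency $\omega_jt_v$ occurs in its perturbation, with coefficient

$$y_{v,j}=\rho\,|\omega_jt_v|^{-\beta}\,\xi_{\mu_v,\omega_jt_v}.$$

Given distinct $\omega_j$, these coefficients are independent, and each is uniform on a square of side at least $\varepsilon$. We group them into blocks $y_v\in\mathbb C^m$. For $i\le m$, define

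$$Z_i=\int\Phi(x_W)\,\chi(\omega_it_0\cdot x)\,dx_W .$$

On $\mathcal A$ we have $|Z_i|\le\delta$ for all $i$.

**Step 2: A mixed difference.** Fix distinct $\omega_j$ and all coordinates of $\xi$ outside $y$. Take two values $y^0,y^1$ and put $z=y^1-y^0$. For $\sigma\in\{0,1\}^V$, the *corner* $y^\sigma$ takes block $v$ from $y^{\sigma_v}$. Let

$$\nabla Z_i=\sum_\sigma(-1)^{\ell-|\sigma|}Z_i(y^\sigma).$$

Each $q_f$ is real-affine in each block, so $Z_i$ has degree at most two in each block. For such a function, $\nabla Z_i$ equals the mixed derivative in the directions $z_v$, $v\in V$, at the midpoint $\bar y=(y^0+y^1)/2$.

We expand this derivative. For $A\subseteq V$, let $h_{f,A}$ be $q_f$ with the factors $\theta_{\mu_v}$, $v\in A$, deleted. If the context of $f$ does not use all of these mechanisms, set $h_{f,A}=0$. Differentiating in block $v$ replaces $\theta_{\mu_v}$ by

$$\frac12\sum_{j\le m}\sum_{s=\pm1}z_{v,j}^{(s)}\,\chi(s\,\omega_jt_v\cdot x),$$

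where $z^{(+1)}=z$ and $z^{(-1)}$ is its complex conjugate.

The resulting terms are indexed by $\tau=(i,A,(j_v),(s_v),\nu)$. The set $A$ lists the derivatives that fall on the first argument of $D$, and $\nu\in\{1,2\}$ selects a term of $D$. There are $K$ such indices in total. For each, put $\phi_B(x)=\chi(\sum_{v\in B}s_v\omega_{j_v}t_v\cdot x)$ and

$$M_\tau=\sum_{f,f'}T_{ff'}\int\chi(\omega_it_0\cdot x)\,(h_{f,A}\,\phi_A)^{W_\nu}\,(h_{f',V\setminus A}\,\phi_{V\setminus A})^{W'_\nu}\,dx_W,$$

where $(W_1,W_1')=(abC,C)$ and $(W_2,W_2')=(aC,bC)$. The product rule gives

$$2^\ell\,\nabla Z_i=\sum_{\tau\text{ with first entry }i}(-1)^{\nu-1}M_\tau(\bar y)\prod_{v\in V}z_{v,j_v}^{(s_v)}.\tag{2}$$

**Step 3: The terms are close to Fourier coefficients.** Let $\Omega$ be the set of pairs $(x,x')\in[0,1]^U\times[0,1]^U$ with $x_C=x'_C$, viewed as a unit cube in its free coordinates. Define

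$$\Psi_A(x,x')=\sum_{f,f'}T_{ff'}\,h_{f,A}^U(x)\,h_{f',V\setminus A}^U(x').$$

This function depends on $\xi$ but not on $\omega$, and $0\le\Psi_A\le\Lambda$ by Lemma A.1.

Write $x^{[v]}=x$ for $v\in A$ and $x^{[v]}=x'$ otherwise. Let $x^{[0]}$ be $x$ if $\nu=1$, and $x$ with $x_b$ replaced by $x'_b$ if $\nu=2$. For any $\omega$, distinct or not, set

$$L_\tau=\omega_i\,t_0\cdot x^{[0]}+\sum_{v\in V}s_v\omega_{j_v}\,t_v\cdot x^{[v]},\qquad \tilde M_\tau=\int_\Omega\Psi_A\,\chi(L_\tau).$$

For $J=\infty$, Fubini's theorem gives $M_\tau=\tilde M_\tau$. For finite $J$, the function $\phi_B$ depends only on $x_U$ and varies by at most $2\pi|B|\ell F/J$ on a grid cell. Thus, for $h\ge0$,

$$|(h\phi_B)^U-h^U\phi_B|\le h^U\cdot2\pi|B|\ell F/J\qquad\text{and}\qquad|(h\phi_B)^U|\le h^U.$$

The smaller marginals in $M_\tau$ are integrals of these $U$-marginals. Hence

$$|M_\tau-\tilde M_\tau|\le2\pi\ell^2F\Lambda/J\le\zeta.\tag{3}$$

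**Step 4: The non-oscillating terms have one sign.** Call $\tau$ *resonant* if $L_\tau$ vanishes identically as a function of $\omega\in\mathbb R^m$ and $(x,x')\in\Omega$. We claim that every resonant $\tau$ has all $j_v=i$, all $s_v=1$, and $\nu=1$.

Put $x'=x$ and read off the coefficient of $\omega_i$. This gives

$$\sum_{v:\,j_v=i}s_vt_v=-t_0=\sum_{v\in V}t_v.$$

By linear independence, all $j_v=i$ and all $s_v=1$. It follows that

$$L_\tau=\omega_i\Big[\sum_{u\to v\text{ in }H}\big(x_u^{[v]}-x_u^{[u]}\big)+\sum_{u\in V\cap W}\big(x_u^{[0]}-x_u^{[u]}\big)\Big].$$

For $u\notin C$, the coordinates $x_u$ and $x'_u$ are distinct. The one that is not $x_u^{[u]}$ can occur here only with a plus sign, so it cannot occur at all. This has three consequences:

- an edge with tail outside $C$ has both ends in $A$ or neither,
- $a\in A$, and
- $b\in A$ exactly when $\nu=1$.

Following the witness path from $a$ gives $b\in A$. Hence $\nu=1$, which proves the claim.

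Each resonant index has $\tilde M_\tau=\int_\Omega\Psi_A\ge0$. The index with $A=V$, $\nu=1$, all $j_v=i$ and all $s_v=1$ is resonant. Moreover, $h_{e,V}\ge\Gamma^{-\ell}q_e$. Whenever $\lambda_e\ge1/\Gamma$, the sum $\kappa_i$ of $\tilde M_\tau$ over the resonant indices with first entry $i$ therefore satisfies

$$\kappa_i\ge\int_\Omega\Psi_V\ge T_{ee}\,\Gamma^{-\ell}\int(q_e^C)^2\ge T_{ee}\,\Gamma^{-\ell}\lambda_e^2\ge\gamma.\tag{4}$$

**Step 5: The oscillating terms are usually small.** Call $(\xi,\omega)$ *good* if the $\omega_j$ are distinct and $|\tilde M_\tau|\le\zeta$ for every non-resonant $\tau$.

Fix $\xi$ and a non-resonant $\tau$. Then $\tilde M_\tau$ is a Fourier coefficient of $\Psi_A$, at an integer frequency that is a nonzero linear function of $\omega$. This frequency takes any given value with probability at most $1/F$. Bessel's inequality yields $\mathbb E_\omega|\tilde M_\tau|^2\le\Lambda^2/F$. By Markov's inequality and a union bound,

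$$P_\omega(\text{not good})\le\frac{m^2}{F}+\frac{K\Lambda^2}{F\zeta^2}\le\frac12 .$$

This holds for every $\xi$, and $\mathcal A$ depends on $\xi$ alone. Therefore

$$P(\mathcal A)\le2\,P(\mathcal A\cap\text{good}).\tag{5}$$

**Step 6: Decoupling on small boxes.** Condition on distinct $\omega_j$ and on the coordinates of $\xi$ outside $y$. Cut the range of each $y_{v,j}$ into congruent squares with side in $[\varepsilon,2\varepsilon]$. Their products partition the range of $y$ into boxes. By (5), it suffices to show that

$$P(\mathcal A\mid\text{box})\le2^{-m/2^\ell}\tag{6}$$

for each box that contains a good point $y^*\in\mathcal A$.

Within the box, each $\theta_{\mu_v}$ changes by at most $3m\varepsilon$. Change one factor at a time and apply Lemma A.1. The $U$-marginal of the absolute change in any $h_{f,A}$ is then at most $3\ell m\varepsilon\,\Gamma^{k+\ell}$. Hence each $M_\tau$ changes by at most $6\ell m\varepsilon\Lambda\le\zeta$. Together with (3), this shows that throughout the box $M_\tau$ is within $2\zeta$ of $\tilde M_\tau(y^*)$. In particular, $|M_\tau|\le3\zeta$ for non-resonant $\tau$.

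For $y^0,y^1$ in the box, the midpoint lies in the box and $|z_{v,j}|\le3\varepsilon$. So (2) and Step 4 give

$$\Big|2^\ell\,\nabla Z_i-\kappa_i(y^*)\prod_{v\in V}z_{v,i}\Big|\le3\zeta K(3\varepsilon)^\ell=\frac\gamma2\Big(\frac{\varepsilon}{4\ell}\Big)^\ell .$$

Suppose all $2^\ell$ corners lie in $\mathcal A$. Then $|2^\ell\nabla Z_i|\le4^\ell\delta=\frac\gamma4\big(\frac{\varepsilon}{4\ell}\big)^\ell$. By (4), we get $\prod_v|z_{v,i}|<\big(\frac{\varepsilon}{4\ell}\big)^\ell$. Thus for *every* $i$ there is a $v$ with $|z_{v,i}|<\varepsilon/(4\ell)$.

Now draw $y^0,y^1$ independently and uniformly from the box. By considering real parts, $|z_{v,i}|<\varepsilon/(4\ell)$ has probability at most $1/(2\ell)$. For a given $i$, a suitable $v$ thus exists with probability at most $1/2$. These events are independent over $i$, so

$$P(\text{all corners lie in }\mathcal A)\le2^{-m}.$$

Finally, the blocks are independent given the box. Applying the Cauchy–Schwarz inequality once per block gives

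$$P(\mathcal A\mid\text{box})^{2^\ell}\le P(\text{all corners lie in }\mathcal A).$$

This proves (6) and the lemma. □

**Proof of Theorem 3.5.** Put $c=c_0+1$. Let $\mathcal B$ be the set of pairs $(\xi,g)$ for which all masses are at least $1/\Gamma$ and one of the margins in the theorem is at most $\Gamma^{-c}$.

First fix $g$. Suppose $(\xi,g)\in\mathcal B$, and let $T$ attain the offending margin. The matrix with entries $T_{ff'}/(\lambda_f\lambda_{f'})$ has total sum in $[1,\Gamma^2]$. Dividing by this sum gives a matrix $T'$ of sum one with

$$T'_{ee}\ge\Gamma^{-4},\qquad\Big\|\sum T'_{ff'}D(q_f,q_{f'})\Big\|_1\le\tfrac12\Gamma^{-c_0}.$$

Round its entries down to multiples of $\frac14\Gamma^{-c_0-k-2}$. There are at most $\Gamma^2$ entries, and

$$\|D(q_f,q_{f'})\|_1\le2\int q_f^Cq_{f'}^C\le2\Gamma^k.$$

After rounding, the norm is therefore at most $\Gamma^{-c_0}$, and the $ee$ entry is at least $\Gamma^{-5}$. So the event of Lemma A.2 occurs for the rounded matrix.

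There are $2^{O(\Gamma^2\log\Gamma)}$ rounded matrices and at most $\Gamma^{k+3}$ pairs of a stratum and a query. A union bound gives

$$P_\xi\big((\xi,g)\in\mathcal B\big)\le2^{O(\Gamma^2\log\Gamma)-\Gamma^3/2^\ell}\le2^{-\Gamma}$$

for $\Gamma\ge\Gamma_0(k,\ell,\beta)$. Hence $\mathcal B$ has probability $\alpha'\le2^{-\Gamma}$ under the product of the laws of $\xi$ and $g$. This settles the case $I=0$.

Let $\alpha$ be the probability of $\mathcal B$ under their joint law. The data processing inequality gives

$$I\ge\alpha\log_2\frac{\alpha}{\alpha'}+(1-\alpha)\log_2\frac{1-\alpha}{1-\alpha'}\ge\alpha\Gamma-1 .$$

So $\alpha\le(I+1)/\Gamma$. The mass condition holds almost surely under the joint law, which completes the proof. □

**Proof of Theorem 3.4.** Let $\mathcal C_\Gamma$ be the event that, for some $e$ and some query d-connected in $G_e$, a mixture with $w_e\ge1/\Gamma$ satisfies the independence. On this event, $T=ww^\top$ shows that the margin at $J=\infty$ is zero. Theorem 3.5 with $k=\ell=d$ gives $P(\mathcal C_\Gamma)\le(I+1)/\Gamma$ for all large $\Gamma$. These events increase with $\Gamma$, so their union has probability zero.

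For the converse, coverage makes $p_e$ a mixture with $w_e>0$, and $p_e$ satisfies every independence implied by d-separation in $G_e$. □

**Proof of Theorem 3.6.** Draw perturbed populations $p_0$ for the empty graph and $p_1$ for $X_1\to X_2$ independently. In world $j\in\{0,1\}$ the population is $p_j$, and $p_{1-j}$ serves as auxiliary randomness for the selection. Choose $\rho$ so that both always lie in the class $\mathcal P$ of 1-Lipschitz densities with values in $[0.9,1.1]$.

*Part 1.* In world $j$, let $g_1=p_{1-j}/1.2$ and $g_2=1-g_1\in[1/12,1/4]$. These are independent of the mechanisms of that world. In both worlds the first stratum has density proportional to $p_0p_1$.

*Parts 2 and 3.* Given $\tilde p_0,\tilde p_1\in\mathcal P$, put

$$R_1=2\tilde p_0-\tilde p_1,\qquad R_2=2\tilde p_1-\tilde p_0.$$

These are densities bounded below by $0.7$. Define

$$(g_1,g_2)=\frac{(2R_1,\;R_2)}{3\tilde p_0}\ \text{ in world }0,\qquad (g_1,g_2)=\frac{(R_1,\;2R_2)}{3\tilde p_1}\ \text{ in world }1 .$$

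In each world the two functions are nonnegative and sum to one, and both masses are at least $1/4$. Stratum $s$ of world $j$ has density proportional to $R_s\,p_j/\tilde p_j$. Let the episodes alternate between the two strata.

Taking $\tilde p_j=p_j$ makes the strata identical in both worlds. This proves part 2.

For part 3, the class $\mathcal P$ has a $\delta$-net in the supremum norm with $2^{O(\delta^{-2})}$ elements [13]. Let $\tilde p_j$ be a nearest net point to $p_j$. Then $g$ has entropy $O(\delta^{-2})$, which is at most $I$ for some $\delta=\Theta(I^{-1/2})$.

In both worlds, stratum $s$ now has density $R_s(1+O(\delta))$. Given $(p_0,p_1)$, the Kullback–Leibler divergence between the worlds is thus $O(\delta^2)$ per sample. By Pinsker's inequality and averaging over $(p_0,p_1)$, the laws of $n$ samples are within total variation distance $O(\delta\sqrt n)$. Success probability $2/3$ in both worlds requires distance at least $1/3$. Hence $n=\Omega(I)$. □

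## B ALGORITHM

**Proof of Theorem 4.1.** We first control the sampling error. Each episode has at most $(\Gamma J)^{k+2}$ histogram cells. By Hoeffding's inequality, a given cell frequency of $E_i$ is off by more than $J^{-k-3}$ with probability at most $2(2i)^{-2J}$, conditionally on the model and the past. By the choice of $J$,

$$2(\Gamma J)^{k+2}(2i)^{-2J}\le\frac{1}{2i^2\Gamma}.$$

Summing over $i$, with probability at least $1-1/\Gamma$ every histogram density is uniformly within $1/J$ of the corresponding $Q^W_{e(i)}$.

Lemma A.1 gives $Q_f^W\le\Gamma^{k+3}$. Replacing densities by histograms therefore changes the objective in (1) by at most $6\Gamma^{k+3}/J$, for every feasible matrix. We work on this event and on that of Theorem 3.5. Together they have probability at least $1-(I+2)/\Gamma$.

*Part 1.* Take a feasible matrix indexed by episodes, and add up the entries that belong to the same pair of strata. The result is feasible in (1) for $e(i)$. Hence

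$$\hat\Delta_i\ge\Delta_{e(i)}-6\Gamma^{k+3}/J>\Gamma^{-c}/2 .$$

*Part 2.* Let $p=p_{e(i)}$. Place the covering weights $w$ on one episode per stratum, using $E_i$ for $e(i)$. Then $T=ww^\top$ is feasible, and its objective without sampling error is $\|D(p,p)\|_1$.

Move $x_W$ within a grid cell, changing the $d$ factors of $p$ one at a time. Each factor changes by at most $\Gamma/J$. By the argument of Lemma A.1, the unbinned marginal of $p$ on $W$ then varies by at most $d\,\Gamma^{k+3}/J\le\Gamma^{k+4}/J$.

Without binning, d-separation gives $D(p,p)=0$. Both the binned and the unbinned marginal are at most $\Gamma^{k+2}$, so with binning $\|D(p,p)\|_1\le4\Gamma^{2k+6}/J$. Adding the sampling error,

$$\hat\Delta_i\le10\,\Gamma^{2k+6}/J=10\,\Gamma^{-c-4}<\Gamma^{-c}/2 .$$

*Part 3.* Adjacent nodes have a witness of two nodes for every $C$, so by part 1 their edge is never removed.

Now let $e(i)$ be covered. Non-adjacent nodes $a,b$ are d-separated by the parents of whichever comes later in a topological order. This set $C^*$ has at most $k$ elements, so the query is accepted by part 2. Hence the skeleton is exact.

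Consider an unshielded triple with middle node $v$. If $v$ is a collider, every query $(a,b\mid C)$ with $v\in C$ has a witness of three nodes and is not accepted. Otherwise $C^*$ must contain $v$ to block the path through it. Step 5 thus orients exactly the unshielded colliders.

*Running time.* After $n$ episodes, an update builds the histograms of one episode and solves at most $nd^{k+2}$ linear programs. Each has $O(n^2+J^{k+2})$ variables and constraints, with rational coefficients of polynomial length. □
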